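# No Stepsize Rule Accelerates Inexact Riemannian Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact gradients, well-chosen stepsizes speed up gradient descent by an unbounded factor. We show that this is impossible in the worst case once the gradient carries a relative error of any fixed level $\nu\in(0,1)$. We construct inexact gradient fields that are slow for every real stepsize sequence at once. It follows that the rates of constant stepsizes under strong convexity and under the Kurdyka–Łojasiewicz property are optimal over all stepsize rules. We also determine the convergence exponent for convex objectives, which is smaller than one. On Hadamard manifolds of bounded curvature, constant stepsizes give the rate $k^{-\sqrt{1-\nu^2}}$, and no stepsize rule attains a larger exponent, even in Euclidean space.

## 1. Introduction

Consider the problem
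$$\min_{x\in\mathcal M} f(x),\tag{1.1}$$
where $f$ is a $\mathcal C^1$ function on a Riemannian manifold $\mathcal M$ with retraction $\mathcal R$. When only approximate gradients are available, the basic method for (1.1) is
$$x_{k+1}=\mathcal R_{x_k}(-t_kg_k),\qquad \|g_k-\operatorname{grad}f(x_k)\|\le\nu\|\operatorname{grad}f(x_k)\|.\tag{1.2}$$
The error model goes back to Polyak [15]. Zhou, Deng, Wang and Peng [21] studied (1.2) under the name IRGDr. For short stepsizes, they obtained convergence of the iterates and rates under the Kurdyka–Łojasiewicz (KL) property. In their experiments, line search generally outperforms diminishing stepsizes. This raises the question of how fast IRGDr can be when its stepsizes are chosen as well as possible. For $\nu=0$, the gain from good stepsizes is known to be large.

**Example 1.1 (long-step schedules).** On quadratics with condition number $\kappa$, Chebyshev stepsizes reduce the iteration count from $\kappa\log(1/\epsilon)$ to $\sqrt\kappa\log(1/\epsilon)$ [19]. In a suitable order they are stable under additive noise [1]. Long steps also help on general smooth convex functions [8], where silver stepsizes improve the rate $k^{-1}$ to about $k^{-1.27}$ [2].

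**Example 1.2 (adaptive stepsizes).** Line searches and the Barzilai–Borwein rule [4] choose $t_k$ after seeing $g_k$. Near a minimizer with fourth-order growth, constant stepsizes converge sublinearly, but an adaptive rule converges nearly linearly [6].

For $\nu>0$, the closest earlier results treat particular rules. Exact line search is analyzed in [7], and [11] shows that conjugate gradient steps with variable preconditioning can be held to the rate of steepest descent. Worst-case gradient norms for constant stepsizes are studied in [17, 20]. The computations in [18] indicate that known long-step schedules are sensitive to relative errors. Momentum methods are considered in [12], and lower bounds based on potential theory in [16]. To our knowledge, the best rate of (1.2) over all stepsize rules has not been determined. Neither has its exponent on convex functions in terms of the initial distance, even for constant stepsizes.

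Throughout, $0<\nu<1$ and $\sigma=\sqrt{1-\nu^2}$. Our contributions are the following.

- **The convex exponent is $\sigma$.** For geodesically convex $L$-smooth functions, constant stepsizes give $f(x_k)-\min f=O(LR^2k^{-\sigma})$, where $R$ is the initial distance to a minimizer (Theorem 3.2). No stepsize rule attains a larger exponent (Theorem 3.8). The classical rate $O(LR^2/k)$ is therefore lost for every $\nu>0$.

- **A comparison theorem for arbitrary stepsizes.** After a fixed quadratic is added in extra variables, one inexact gradient field limits every step, of any length or sign, to the progress of a proximal step of bounded size (Theorem 3.6). All our lower bounds follow from this.

- **Optimality of the known rates.** Every stepsize rule needs $\Omega(\kappa\log(1/\epsilon))$ iterations on quadratics and $\Omega(\epsilon^{-2})$ iterations to find an $\epsilon$-stationary point. None improves the sublinear KL rates (Theorem 4.1). The first bound also holds locally on any manifold and for any retraction, at nondegenerate minimizers whose Hessian spectrum is sufficiently spread (Theorem 4.2).

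The lower bounds concern adversarial errors, and their constants deteriorate quickly as $\nu\to0$. Three ingredients are classical: the energy $t(f-\min f)+\frac12\operatorname{dist}^2$ of gradient flow, polyhedral invariant sets from control theory [5], and smoothing by infimal convolution in lower bounds [9].

Sect. 2 collects the preliminaries. Sect. 3 proves the comparison theorem and both convex bounds. Sect. 4 gives the applications, and Sect. 5 concludes.

## 2. Preliminaries

A retraction is a smooth map $\mathcal R:T\mathcal M\to\mathcal M$ with $\mathcal R_x(0)=x$ and $D\mathcal R_x(0)=\mathrm{id}$. In a chart, $\mathcal R_x(v)=x+v+O(\|v\|^2)$ locally uniformly in $x$. On $\mathbb R^n$ we use $\mathcal R_x(v)=x+v$. We write $\operatorname{Exp}$ for the exponential map and $\mathcal P_v$ for parallel transport along $t\mapsto\operatorname{Exp}_x(tv)$, $0\le t\le1$.

A Hadamard manifold is complete, simply connected and of nonpositive sectional curvature. The next lemma follows from the Hessian comparison theorem [13, Ch. 11] and the inequality $z\coth z\le1+z$.

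**Lemma 2.1.** *On a Hadamard manifold with sectional curvature in $[-K,0]$, the function $\frac12\operatorname{dist}(\cdot,x^*)^2$ is smooth. Its gradient at $x$ is $-\operatorname{Exp}_x^{-1}x^*$, and the eigenvalues of its Hessian lie in $[1,\,1+\sqrt K\operatorname{dist}(x,x^*)]$.*

**Definition 2.2.** A *$\nu$-oracle* for $f$ is a vector field $G$, not necessarily continuous, with $\|G(x)-\operatorname{grad}f(x)\|\le\nu\|\operatorname{grad}f(x)\|$ for all $x$. A *run* of $G$ is a sequence $x_{k+1}=\mathcal R_{x_k}(-t_kG(x_k))$ with arbitrary $t_k\in\mathbb R$.

A bound that holds for all runs of one oracle covers every stepsize rule. This includes randomized rules and rules that know $f$ and $G$ in advance.

We say that $f$ has *KL exponent* $\theta$ at a minimizer $\bar x$ if $(f(x)-f(\bar x))^{1-\theta}\le C\|\operatorname{grad}f(x)\|$ near $\bar x$. This corresponds to a desingularizing function proportional to $t^\theta$, as in [21].

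For $x\in\mathbb R^n$, the vector $|x|$ and the inequality $x\ge0$ are understood coordinatewise. A function is *unconditional* if $f(x)=f(|x|)$. If it is also convex and $\mathcal C^1$, then
$$\nabla f(|x|)\ge0,\qquad \nabla f(x)=D_x\nabla f(|x|),\tag{2.1}$$
where $D_x$ is a diagonal matrix with entries $\pm1$ such that $x=D_x|x|$.

**Lemma 2.3.** *If $\|g-p\|\le\nu\|p\|$, then for every vector $z$,*
$$-\langle p,g\rangle+\tfrac12\|g\|^2\le-\tfrac{\sigma^2}2\|p\|^2,\tag{2.2}$$
$$-\langle p+z,g\rangle\le-\sigma\langle p,z\rangle+\tfrac{1-\sigma}2\|z\|^2.\tag{2.3}$$

*Proof.* The left side of (2.2) equals $\frac12(\|g-p\|^2-\|p\|^2)$. The left side of (2.3) is at most $-\langle p+z,p\rangle+\nu\|p\|\|p+z\|$. Since $\nu^2=(1+\sigma)(1-\sigma)$,
$$\nu\|p\|\|p+z\|\le\tfrac{1+\sigma}2\|p\|^2+\tfrac{1-\sigma}2\|p+z\|^2.$$
Expanding the last square gives (2.3). ∎

## 3. Optimal rates of inexact Riemannian gradient descent

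### 3.1. Short stepsizes

**Assumption 3.1.** The manifold $\mathcal M$ is Hadamard with sectional curvature in $[-K,0]$, and $\mathcal R=\operatorname{Exp}$. The function $f$ has a minimizer $x^*$. For all $x$ and $v\in T_x\mathcal M$, the vector $d=\mathcal P_v^{-1}\operatorname{grad}f(\operatorname{Exp}_xv)-\operatorname{grad}f(x)$ satisfies
$$\|d\|^2\le L\langle d,v\rangle.\tag{3.1}$$

Condition (3.1) holds for every convex function on $\mathbb R^n$ with $L$-Lipschitz gradient [14, Theorem 2.1.5]. On a manifold it holds if $f$ is $\mathcal C^2$ and $0\preceq\operatorname{Hess}f\preceq L$. Indeed, $d=Hv$ for an average $H$ of transported Hessians, and $H^2\preceq LH$. Conversely, (3.1) gives $\langle d,v\rangle\ge0$ and $\|d\|\le L\|v\|$. Hence $f$ is geodesically convex and
$$f(\operatorname{Exp}_xv)\le f(x)+\langle\operatorname{grad}f(x),v\rangle+\tfrac L2\|v\|^2.$$
Together with (2.2), this shows that (1.2) satisfies
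$$f(x_{k+1})\le f(x_k)-\tfrac{\sigma^2}2t_k\|\operatorname{grad}f(x_k)\|^2\qquad\text{if }0\le t_k\le1/L.\tag{3.2}$$

**Theorem 3.2.** *Let Assumption 3.1 hold, and let $\{x_k\}$ satisfy (1.2) with $0<t_k\le1/(2L)$. Put $R=\operatorname{dist}(x_0,x^*)$ and $S_k=L\sum_{i<k}t_i$. Then*
$$f(x_k)-f(x^*)\le\frac{C\,LR^2}{(1+S_k)^{\sigma}},\qquad \operatorname{dist}(x_k,x^*)^2\le CR^2(1+S_k)^{1-\sigma},$$
*where $C$ is an absolute constant times $\sigma^{-6}(1+\sqrt KR)^2$.*

*Proof.* Rescale $f$ so that $L=1$. Define
$$F_k=f(x_k)-f(x^*),\quad p_k=\operatorname{grad}f(x_k),\quad X_k=-\operatorname{Exp}_{x_k}^{-1}x^*,\quad r_k=\|X_k\|,\quad I_k=\langle p_k,X_k\rangle.$$
Convexity gives $I_k\ge F_k$. Also $F_0\le R^2/2$ and $\|p_0\|\le R$. Set
$$B=18\sigma^{-3}(1+\sqrt KR),\qquad T_k=B^2+S_k,\qquad E_k=T_kF_k+\tfrac12r_k^2.$$
Fix $k$ and drop this index. A prime denotes the index $k+1$, and primed vectors are transported back to $x_k$ along the step $v=-tg$. Let $d=p'-p$.

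*Step 1: a preliminary bound.* By (3.2) and the Cauchy–Schwarz inequality, $\sum_{i\le k}t_i\|p_i\|\le R\sqrt T/\sigma$. Since $\|g_i\|\le2\|p_i\|$, the geodesic from $x_k$ to $x_{k+1}$ stays within distance $3R\sqrt T/\sigma$ of $x^*$. Lemma 2.1 gives $\|X'-X\|\le\zeta\|v\|$ with $\zeta=3\sigma^{-1}(1+\sqrt KR)\sqrt T$. Therefore, with $\Delta=2\zeta t\|p\|^2$,
$$\langle p,X'\rangle\ge I-\Delta,\qquad \langle d,X'\rangle\le I'-I+\Delta.\tag{3.3}$$

*Step 2: one iteration.* Convexity of $f+\operatorname{dist}(\cdot,x^*)^2/(2T')$ gives
$$F'-F+\frac{r'^2-r^2}{2T'}\le\langle p'+X'/T',v\rangle.$$
Add $(1/t-1)(\langle d,v\rangle-\|d\|^2)$ to the right side. This term is nonnegative by (3.1). With $z=d/t+X'/T'$, the right side becomes $-t\langle p+z,g\rangle-(1/t-1)\|d\|^2$.

Now apply (2.3) and the identity $-2\langle p,d\rangle=\|p\|^2-\|p'\|^2+\|d\|^2$. The total coefficient of $\|d\|^2$ is $1+\frac\sigma2-\frac{1+\sigma}{2t}$, which is negative for $t\le\frac12$. Dropping that term and multiplying by $T'$ yields
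$$T'(F'-F)+\frac{r'^2-r^2}2\le\frac{\sigma T'}2(\|p\|^2-\|p'\|^2)-\sigma t\langle p,X'\rangle+(1-\sigma)\langle d,X'\rangle+\frac{(1-\sigma)t}{2T'}r'^2.$$
Put $W_k=E_k+\frac\sigma2T_k\|p_k\|^2-(1-\sigma)I_k$. Using (3.3), $I\ge F\ge F'$ and $T'=T+t$, we get
$$W'-W\le(1-\sigma)\frac t{T'}E'+(F-F')+\frac\sigma2t\|p\|^2+\Delta.$$
By (3.2), the last three terms sum to at most $6\zeta\sigma^{-2}(F-F')=B\sqrt T(F-F')$. Let $V_k=W_k+B\sqrt{T_k}F_k$. Since $\sqrt{T'}-\sqrt T\le t/\sqrt{T'}$ and $F'\le E'/T'$,
$$V'-V\le\frac t{T'}\Big(1-\sigma+\frac B{\sqrt{T'}}\Big)E'.\tag{3.4}$$

*Step 3: summation.* Young's inequality gives $I_k\le\frac{\sigma T_k}2\|p_k\|^2+\frac{r_k^2}{2\sigma T_k}$. Hence $V_k\ge(1-\frac1{\sigma T_k})E_k$, and so $E_k\le(1+\frac2{\sigma T_k})V_k\le2V_k$. Because $T'\ge B^2$, (3.4) implies
$$(1-\eta_k)V_{k+1}\le V_k,\qquad \eta_k=\frac{t_k}{T_{k+1}}\Big(1-\sigma+\frac{2B}{\sqrt{T_{k+1}}}\Big)\le\frac{3t_k}{T_{k+1}}\le\frac12.$$
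Comparison with integrals gives $\sum_{i<k}\eta_i\le(1-\sigma)\log(T_k/T_0)+4$ and $\sum_i\eta_i^2\le1$. Moreover, $-\log(1-\eta)\le\eta+\eta^2$ on $[0,\frac12]$, and $V_0\le2T_0R^2$. Thus
$$E_k\le4e^5R^2\,T_0^{\sigma}\,T_k^{1-\sigma}.$$
Both claims follow, since $1+S_k\le T_k\le T_0(1+S_k)$ and $T_0=B^2$. ∎

### 3.2. Arbitrary stepsizes

Suppose that a hyperplane separates the iterate from the minimizer, and that its normal is almost orthogonal to the gradient. A small error then makes the search line parallel to the hyperplane, and no stepsize can cross it. We construct a family of hyperplanes in which a suitable one is always available. Their normals have large components along auxiliary coordinates whose curvatures cover many scales.

For $\delta\in(0,1)$, define
$$\gamma_i=\frac\delta3\Big(1+\frac{\delta^2}{3600}\Big)^{(i-1)/2},\qquad m=\min\{i\ge1:\gamma_i\ge2/\delta\},$$
$$J=\lceil4/\delta^2\rceil,\qquad h=2^m,\qquad\Gamma=\sqrt m\,\gamma_m.\tag{3.5}$$
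Then $m=O(\delta^{-2}\log(2/\delta))$.

**Definition 3.3.** A list of positive numbers is *$\delta$-spread* if each interval $(2^{i-1-m},2^{i-m}]$, $1\le i\le m$, contains at least $J$ of its entries. We write $q_\delta(u)=\frac12\sum_j\lambda_ju_j^2$ for the form on $\mathbb R^{mJ}$ in which each coefficient $2^{i-m}$ occurs exactly $J$ times.

**Lemma 3.4.** *There are nonnegative vectors $c^1,\dots,c^m\in\mathbb R^m$, with $c^i_j=0$ for $j>i$, such that*

1. *$c^{i-1}_j=(1+2^{2+j-i})\,c^i_j$ for $j<i$;*
2. *$3c^i_i\le\delta\sqrt{1+\|c^i\|^2}$;*
3. *$\|c^i\|\le\Gamma$ for all $i$, and $\|c^m\|\ge2/\delta$.*

*Proof.* For $j\le i$, set $c^i_j=\gamma_j\prod_{l=1}^{i-j}(1+2^{2-l})^{-1}$. Properties 1 and 3 are immediate. Since $\prod_{l\ge1}(1+2^{2-l})\le6e<20$,
$$1+\|c^i\|^2\ge1+\sum_{j<i}\frac{\gamma_j^2}{400}=\Big(1+\frac{\delta^2}{3600}\Big)^{i-1}=\Big(\frac{3\gamma_i}\delta\Big)^2.$$
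As $c^i_i=\gamma_i$, property 2 follows. ∎

**Assumption 3.5.** Let $0\le\nu'<\nu$ and $\delta=\nu-\nu'$. For $x=(y,u)$ in a Euclidean space, let
$$f(x)=\phi(y)+\tfrac12\textstyle\sum_j\lambda_ju_j^2,$$
where $\phi$ is convex, $\mathcal C^1$ and unconditional, and $(\lambda_j)$ is $\delta$-spread. Let $N\in\mathbb N\cup\{\infty\}$. For the integers $0\le r\le N$, let unit vectors $a_r\ge0$ and numbers $\rho_r$ be given. For all $r<N$ and $y\ge0$, with $p=\nabla\phi(y)$, assume that
$$\langle a_r,y+hp\rangle\ge\rho_r\ \text{ and }\ \langle a_r,p\rangle>\nu'\|p\|\quad\Longrightarrow\quad\langle a_{r+1},y\rangle\ge\rho_{r+1}.\tag{3.6}$$

The point $y$ is the image of $y+h\nabla\phi(y)$ under the proximal map of $h\phi$. Condition (3.6) therefore concerns only proximal steps of the fixed size $h$. The next theorem turns it into a bound for all stepsizes.

**Theorem 3.6.** *Under Assumption 3.5, there are a $\nu$-oracle $G$ for $f$ and a function $\chi$ with values in $\{0,1,\dots,N\}\cup\{\infty\}$ such that the following hold.*

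*(i) If $\langle a_0,|y|\rangle\ge\rho_0$, then $\chi(x)=0$.*

*(ii) If $\chi(x)=r<\infty$, then $\langle a_r,|y|\rangle+\Gamma\|u\|\ge\rho_r$.*

*(iii) If $\chi(x)<N$, there is a unit vector $e(x)\perp G(x)$ such that $\chi(x^+)\le\chi(x)+1$ whenever $\langle e(x),x^+-x\rangle\ge0$.*

*In particular, every run of $G$ with $\chi(x_0)=0$ satisfies $\chi(x_k)\le k$ for all $k\le N$.*

*Proof.* Choose $J$ disjoint groups of $m$ coordinates of $u$. Write group $\ell$ as $u_\ell=(u_{\ell,1},\dots,u_{\ell,m})$, chosen so that $\lambda_{\ell,i}\in(2^{i-1-m},2^{i-m}]$.

A *barrier of level $r$* is a triple $(r,\ell,i)$ with $1\le\ell\le J$ and $1\le i\le m$. Its normal $w\ge0$ equals $a_r$ in the $y$-coordinates, $c^i$ in group $\ell$, and zero elsewhere. The barrier *holds* at $x$ if $\langle w,|x|\rangle\ge\rho_r$. It *blocks* at $x$ if it holds and
$$\langle w,\nabla f(|x|)\rangle\le\nu\|w\|\,\|\nabla f(x)\|.$$
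Let $\chi(x)$ be the least level of a barrier that holds at $x$, or $\infty$ if there is none. Then (i) and (ii) are immediate.

We next show that a blocking barrier exists at most one level above $\chi(x)$. Both notions depend only on $|x|$, so assume $x\ge0$. Write $p=\nabla\phi(y)$ and $v_{\ell,j}=\lambda_{\ell,j}u_{\ell,j}$.

*Claim 1. If $\langle a_r,y\rangle\ge\rho_r$, then some barrier of level $r$ blocks at $x$.*

The groups are disjoint, so some $\ell$ satisfies $\|v_\ell\|\le\|\nabla f(x)\|/\sqrt J\le\frac\delta2\|\nabla f(x)\|$. The barrier $(r,\ell,m)$ holds. Since $\|c^m\|\ge2/\delta$,
$$\langle w,\nabla f(x)\rangle\le\big(1+\tfrac\delta2\|c^m\|\big)\|\nabla f(x)\|\le\delta\|c^m\|\|\nabla f(x)\|\le\nu\|w\|\|\nabla f(x)\|.$$

*Claim 2. If $\chi(x)=r<N$, then some barrier of level $r$ or $r+1$ blocks at $x$.*

Among the barriers $(r,\ell,i)$ that hold, take one with the least $i$, and suppose that it does not block. Abbreviate $c=c^i$ and $v=v_\ell$. We have $\|w\|=\sqrt{1+\|c\|^2}\ge1$ and $\nu=\nu'+\delta$, so Lemma 3.4(2) gives
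$$\langle a_r,p\rangle+\langle c,v\rangle>\nu\|w\|\|\nabla f(x)\|\ge\nu'\|p\|+3c_iv_i.\tag{3.7}$$

Suppose that $\langle a_r,p\rangle-\nu'\|p\|\le\langle c,v\rangle$. Then (3.7) gives $2\langle c,v\rangle>3c_iv_i$, that is,
$$c_iv_i<2\sum_{j<i}c_jv_j.$$
This forces $i\ge2$. Dividing by $\lambda_{\ell,i}$ and using $\lambda_{\ell,j}/\lambda_{\ell,i}\le2^{1+j-i}$, we obtain
$$c_iu_{\ell,i}<\sum_{j<i}2^{2+j-i}c_ju_{\ell,j}.$$
By Lemma 3.4(1), this says $\langle c^{i-1},u_\ell\rangle>\langle c^i,u_\ell\rangle$. So $(r,\ell,i-1)$ holds, contrary to the choice of $i$.

Consequently,
$$\langle a_r,p\rangle-\nu'\|p\|>\langle c,v\rangle\ge\langle c,u_\ell\rangle/h\ge0.$$
This gives the second premise of (3.6). It also gives the first, because
$$\langle a_r,y+hp\rangle\ge\langle a_r,y\rangle+\langle c,u_\ell\rangle\ge\rho_r.$$
Hence $\langle a_{r+1},y\rangle\ge\rho_{r+1}$, and Claim 1 applies at level $r+1$. This proves Claim 2.

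Now let $x$ have arbitrary signs. If $\chi(x)\ge N$, set $G(x)=\nabla f(x)$. Otherwise, let $w$ be the normal of a barrier supplied by Claim 2, and set
$$e(x)=D_xw/\|w\|,\qquad G(x)=\nabla f(x)-\langle e(x),\nabla f(x)\rangle\,e(x).$$
By (2.1), the error has norm $\langle w,\nabla f(|x|)\rangle/\|w\|\le\nu\|\nabla f(x)\|$. If $\langle e(x),x^+-x\rangle\ge0$, then
$$\langle w,|x^+|\rangle\ge\langle D_xw,x^+\rangle\ge\langle D_xw,x\rangle=\langle w,|x|\rangle.$$
The same barrier therefore holds at $x^+$, which proves (iii). The last assertion follows by taking $x^+=x-tG(x)$. ∎

### 3.3. Optimality of the convex exponent

To match Theorem 3.2, we need barriers that recede from the minimizer as fast as the error level permits. They come from a self-similar profile.

**Lemma 3.7.** *Let $\beta\in(0,1)$, $s=\frac{1-\beta}{1+\beta}$ and $\nu_1>\sqrt{1-\beta^2}$. There are $\varepsilon>0$, $C_0\ge1$ and smooth curves $b(T),\tilde b(T)$, $T>0$, of sequences indexed by $j\in\mathbb Z$ with the following properties, where $\omega_j=e^{\varepsilon j}$ and $\Omega=\operatorname{diag}(\omega_j)$.*

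*(a) $b(T)\ge0$, and $b'(T)\ge\Omega\tilde b(T)$ coordinatewise.*

*(b) $\|\tilde b(T)-b(T)\|\le\nu_1\|b(T)\|$.*

*(c) $C_0^{-1}\le T^{s/2}\|b(T)\|\le C_0$ and $\|b'(T)\|\le C_0T^{-1-s/2}$.*

*(d) Both $b(T)$ and $\tilde b(T)$ are supported on $\{j:C_0^{-1}\le T\omega_j\le C_0\}$.*

*Proof.* Let $\|\cdot\|_s$ be the norm of $L^2((0,\infty),z^{s-1}dz)$. Put
$$P_0(z)=(1+(1+\beta)z)e^{-\beta z},\qquad\text{so that}\qquad P_0(z)-P_0'(z)=(1+\beta)^2ze^{-\beta z}.$$
The probability density proportional to $z^{s-1}e^{-2\beta z}$ has first moment $s/(2\beta)$ and second moment $s(s+1)/(4\beta^2)$. With $Z=\int_0^\infty z^{s-1}e^{-2\beta z}dz$, this gives
$$\|P_0\|_s^2=Z\,\frac{1+\beta}{2\beta^2},\qquad\|P_0-P_0'\|_s^2=Z\,\frac{(1+\beta)^2(1-\beta)}{2\beta^2}=(1-\beta^2)\|P_0\|_s^2.$$

Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(0,1]$ and to $1$ on $[2,\infty)$. For $M>2$, define
$$P_1(z)=(1-\psi(z/M))P_0(z),\qquad P(z)=\psi(Mz)P_1(z),\qquad Q(z)=\psi(Mz)P_1'(z).$$
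Then $P\ge0$, $P'\ge Q$, and both $P$ and $Q$ are supported in $[1/M,2M]$. By dominated convergence, $P\to P_0$ and $Q\to P_0'$ in $\|\cdot\|_s$ as $M\to\infty$. Fix $M$ with $\|Q-P\|_s<\nu_1\|P\|_s$, and set
$$b_j(T)=\omega_j^{s/2}P(T\omega_j),\qquad\tilde b_j(T)=\omega_j^{s/2}Q(T\omega_j).$$
This gives (a) and (d).

The quantity $\varepsilon T^s\|b(T)\|^2=\varepsilon\sum_j(T\omega_j)^sP(T\omega_j)^2$ is a Riemann sum of mesh $\varepsilon$ in the variable $\log z$. As $\varepsilon\to0$, it converges to $\|P\|_s^2$ uniformly in $T$. The same holds with $\tilde b-b$ and $Q-P$ in place of $b$ and $P$, and also with $Tb'(T)$ and $zP'(z)$. A small $\varepsilon$ and then a large $C_0$ give (b) and (c). ∎

**Theorem 3.8.** *For every $\beta\in(\sigma,1)$ there are $c,C>0$, depending only on $\nu$ and $\beta$, with the following property. Let $L,R>0$ and let $N\ge1$ be an integer. In some dimension $n\le C\log(N+1)$, there are a convex function $f$ with $L$-Lipschitz gradient and unique minimizer $0$, a point $x_0$ with $\|x_0\|=R$, and a $\nu$-oracle, such that every run from $x_0$ satisfies*
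$$f(x_k)-f(0)\ge c\,LR^2(k+1)^{-\beta}\qquad(0\le k\le N).\tag{3.8}$$
*Moreover, a run that reaches $f(x_k)-f(0)<c\,LR^2(N+1)^{-\beta}$ must first visit a point of norm at least $cR\,N^{(1-\beta)/2}$.*

*Proof.* By scaling, it suffices to treat $L=1$ and one value of $R$ that depends only on $\nu$ and $\beta$. Set
$$\delta=\tfrac15\big(\nu-\sqrt{1-\beta^2}\big),\qquad\nu'=\nu-\delta,\qquad\nu_1=\nu'-3\delta.$$
Take $h,\Gamma$ from (3.5) and $b,\tilde b,C_0$ from Lemma 3.7. Define
$$C_1=C_0^{3/2},\quad B=2C_1h/\delta,\quad n_r=B(r+r_0),\quad T_r=n_r^{1+\beta},\quad b_r=b(T_r).$$
The number $r_0\ge1$ will be taken large, depending only on $\nu$ and $\beta$.

Retain only the indices $j$ allowed by (d) for some $T\in[T_0,T_N]$. There are $O(\log(N+1))$ of them. Properties (c) and (d) give
$$\|b_r\|\le C_0n_r^{-(1-\beta)/2},\qquad\|\Omega^{1/2}b_r\|\le C_1/n_r,\qquad\|\Omega^{-1/2}b_r\|\le C_1n_r^\beta.\tag{3.9}$$

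*Step 1: the objective.* Let
$$\phi(y)=\max\big\{\langle p,y\rangle-\tfrac12\|p\|^2:\ \|\Omega^{-1/2}p\|\le1\big\},\qquad f(y,u)=\phi(y)+q_\delta(u).$$
The function $\phi$ is convex, unconditional, zero at the origin and positive elsewhere. Its gradient $p=\nabla\phi(y)$ is the projection of $y$ onto the ellipsoid in the constraint. Hence $\nabla f$ is $1$-Lipschitz, and there is a multiplier $\tau\ge0$ with
$$y=p+\tau\Omega^{-1}p,\qquad\|\Omega^{-1/2}p\|\le1.\tag{3.10}$$

*Step 2: verification of (3.6).* Take $a_r=b_r/\|b_r\|$ and $\rho_r=1/\|b_r\|$. Suppose that $r<N$, $y\ge0$ and
$$\langle b_r,y+hp\rangle\ge1,\qquad\langle b_r,p\rangle>\nu'\|b_r\|\|p\|.\tag{3.11}$$
The first inequality, (3.9) and (3.10) give $1\le(1+h)C_1/n_r+\tau C_1n_r^\beta$. For large $r_0$, therefore,
$$\tau\ge n_r^{-\beta}/(2C_1).\tag{3.12}$$

Let $T\in[T_r,T_{r+1}]$. Since $T_{r+1}/T_r\le(1+1/r_0)^2$, property (c) gives $\|b(T)-b_r\|\le\frac\delta2\|b_r\|$ for large $r_0$. By (b),
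$$\|\tilde b(T)-b_r\|\le(\nu_1+\delta)\|b_r\|=(\nu'-2\delta)\|b_r\|.$$
The second inequality in (3.11) now yields $\langle\tilde b(T),p\rangle\ge2\delta\|b_r\|\|p\|$. By (d) and (3.12), for large $r_0$ we also have
$$\|\Omega\tilde b(T)\|\le2C_0\|b_r\|/T_r\le\delta\tau\|b_r\|.$$
Using (a), $y\ge0$ and (3.10), we conclude that
$$\langle b'(T),y\rangle\ge\langle\Omega\tilde b(T),p\rangle+\tau\langle\tilde b(T),p\rangle\ge\delta\tau\|b_r\|\|p\|.$$
Integrate over $[T_r,T_{r+1}]$, whose length is at least $Bn_r^\beta$. By (3.12) and the choice of $B$,
$$\langle b_{r+1},y\rangle\ge\langle b_r,y\rangle+h\|b_r\|\|p\|\ge\langle b_r,y+hp\rangle\ge1.$$
This is (3.6).

*Step 3: conclusion.* Take $G$ and $\chi$ from Theorem 3.6. Let $x_0=(b_0/\|b_0\|^2,0)$, so that $\chi(x_0)=0$ and $\|x_0\|$ does not depend on $N$. If $\chi(x)=r\le N$, then
$$\langle b_r,|y|\rangle+\Gamma\|b_r\|\|u\|\ge1.\tag{3.13}$$

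If the first term is at least $\frac12$, use $p=\xi b_r$ with $\xi=n_r^{-\beta}/C_1$ in the definition of $\phi(|y|)$. This choice is feasible by (3.9). For large $r_0$ it gives
$$\phi(y)\ge\xi/2-\xi^2\|b_r\|^2/2\ge\xi/4.$$
Otherwise $\|u\|\ge1/(2\Gamma C_0)$, and $q_\delta(u)\ge\|u\|^2/(2h)$ is bounded below by a positive constant. In both cases $f(x)\ge c(r+1)^{-\beta}$. Since $\chi(x_k)\le k$, this proves (3.8).

Finally, $f(x_k)<c(N+1)^{-\beta}$ forces $\chi(x_k)=\infty$. Below level $N$, the function $\chi$ increases by at most one per step, so $\chi(x_i)=N$ for some $i<k$. By (3.13) and (3.9),
$$\|x_i\|\ge\frac{n_N^{(1-\beta)/2}}{(1+\Gamma)C_0}.\qquad∎$$

Thus the optimal exponent of IRGDr on smooth convex functions is exactly $\sqrt{1-\nu^2}$. It tends to $1$ as $\nu\downarrow0$, whereas it exceeds $1.27$ at $\nu=0$ by [2].

**Remark 3.9.** The loss of the rate $1/k$ is specific to the iteration (1.2), so Theorem 3.8 cannot follow from a lower bound for all first-order methods. To see this in $\mathbb R^n$, add an anchor in the manner of Halpern [10]:
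$$z_k=(1-\alpha_k)x_k+\alpha_kx_0,\qquad x_{k+1}=z_k-G(z_k)/L,\qquad\alpha_k=2/(k+2).$$
Write $F_k=f(x_k)-f(x^*)$ and $p=\nabla f(z_k)$. Convexity at $z_k$ and (3.2) give
$$F_{k+1}\le(1-\alpha_k)F_k+\alpha_k\langle p,x_0-x^*\rangle-\frac{\sigma^2}{2L}\|p\|^2\le(1-\alpha_k)F_k+\frac{\alpha_k^2LR^2}{2\sigma^2}.$$
By induction, $F_k\le2LR^2/(\sigma^2(k+2))$ for $k\ge1$.

## 4. Applications

We now apply Theorem 3.6 with $\nu'=0$, $N=\infty$ and an even convex $\mathcal C^1$ function $\phi$ of one variable. Given $y_0\ne0$, take $a_r=1$ and define
$$\rho_0=|y_0|,\qquad\rho_{r+1}+h\phi'(\rho_{r+1})=\rho_r.\tag{4.1}$$
This is the proximal point iteration on $\phi$, and it is positive and nonincreasing. Condition (3.6) holds because $y\mapsto y+h\phi'(y)$ is strictly increasing. Hence one oracle forces every run to satisfy
$$(1+\Gamma)\|x_k\|\ge|y_k|+\Gamma\|u_k\|\ge\rho_k\qquad\text{for all }k.\tag{4.2}$$

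### 4.1. Rates under the KL property and stationarity

Constant stepsizes give three standard guarantees.

- For strongly convex $f$, (3.2) with $t_k=1/L$ contracts the optimality gap by the factor $1-\sigma^2/\kappa$.
- For KL exponent $\theta<\frac12$, the iterates converge at the rate $O(k^{-\theta/(1-2\theta)})$; see [3] and [21, Sect. 3.2]. (The formula printed in [21] takes this form when $\theta$ is replaced by $1-\theta$.)
- By (3.2), a gradient of norm at most $\epsilon$ is found in $O(\epsilon^{-2})$ steps.

No stepsize rule improves the order of any of them.

**Theorem 4.1.** *Let $h$ and $\Gamma$ be given by (3.5) with $\delta=\nu$. In each case below there is a $\nu$-oracle for which the conclusion holds for every run from $x_0$.*

*(i) Let $f(x)=\frac12\langle x,Ax\rangle$, where $A\succ0$ has norm $1$, a $\nu$-spread spectrum and condition number $\kappa\ge h$. Let $x_0$ be an eigenvector for the smallest eigenvalue. Then*
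$$f(x_k)\ge(1+\Gamma)^{-2}(1+h/\kappa)^{-2k}f(x_0).$$

*(ii) Let $\theta\in(0,\frac12)$, $f(y,u)=\theta|y|^{1/\theta}+q_\nu(u)$ and $x_0=(1,0)$. Then $f$ has KL exponent $\theta$ at its minimizer $0$, and*
$$\|x_k\|\ge(1+\Gamma)^{-1}(1+hk/\theta)^{-\theta/(1-2\theta)}.$$

*(iii) For sufficiently small $\epsilon>0$, let $f(y,u)=2\epsilon(\sqrt{1+y^2}-1)+q_\nu(u)$ and $x_0=(\frac1{2\epsilon},0)$. Then $f(x_0)-\min f\le1$, the derivatives of each order at least two are bounded independently of $\epsilon$, and*
$$\|\nabla f(x_k)\|>\epsilon\qquad\text{for all }k\le1/(8h\epsilon^2).$$

*Proof.* (i) Diagonalize $A$, and let $y$ be the coordinate along $x_0$. Since $1/\kappa\le2^{-m}$, the remaining eigenvalues are still $\nu$-spread. With $\phi(y)=y^2/(2\kappa)$, (4.1) gives $\rho_k=(1+h/\kappa)^{-k}\|x_0\|$. Combine (4.2) with $f(x)\ge\|x\|^2/(2\kappa)$, which is an equality at $x_0$.

(ii) Put $d=1/\theta>2$. Near the origin,
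$$f^{1-\theta}\le|y|^{d-1}+\|u\|^{2-2\theta}\le C\|\nabla f\|,$$
which is the KL inequality. By (4.1) and the mean value theorem,
$$\rho_{r+1}^{2-d}-\rho_r^{2-d}\le(d-2)\rho_{r+1}^{1-d}(\rho_r-\rho_{r+1})=(d-2)h.$$
Hence $\rho_k\ge(1+dhk)^{-1/(d-2)}$, and (4.2) applies.

(iii) The bounds on the gap and on the derivatives are immediate. Since $|\phi'|\le2\epsilon$, (4.1) gives $\rho_k\ge\frac1{2\epsilon}-2h\epsilon k\ge\frac1{4\epsilon}$. If $|y_k|\ge1$, then $|\phi'(y_k)|\ge\sqrt2\,\epsilon$. Otherwise (4.2) gives
$$\|\nabla q_\nu(u_k)\|\ge\frac{\|u_k\|}h\ge\frac{1/(4\epsilon)-1}{h\Gamma},$$
which exceeds $\epsilon$ when $\epsilon$ is small. ∎

Part (i) applies to familiar matrices, such as all sufficiently large one-dimensional discrete Laplacians after normalization. It also allows $\nu$ to tend to zero: if $\nu^2\log\kappa/\log\log\kappa\to\infty$, then $h=\kappa^{o(1)}$. For $\theta=\frac14$, part (ii) gives a fixed convex quartic polynomial on which every rule has $\|x_k\|\ge c(k+1)^{-1/2}$. The nearly linear convergence in Example 1.2 is therefore lost under any fixed relative error.

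### 4.2. Nondegenerate minimizers on manifolds

The local obstruction depends only on the spectrum of the Hessian. In the next theorem the length of a step is bounded by a fixed radius, while the stepsizes $t_k$ may be unbounded.

**Theorem 4.2.** *Let $f$ be $\mathcal C^2$ on a Riemannian manifold with retraction $\mathcal R$. Let $\bar x$ be a critical point at which $A=\operatorname{Hess}f(\bar x)$ is positive definite. Put $\delta=\nu/4$, and assume that $A/\|A\|$ has a $\delta$-spread spectrum and condition number $\kappa\ge h$.*

*Then there are a neighborhood $U$ of $\bar x$ and a radius $\varrho>0$ with the following property. For every $x_0\in U$ outside a hypersurface, there are a $\nu$-oracle $G$ and $c>0$ such that*
$$\operatorname{dist}(x_k,\bar x)\ge c\,(1+h/\kappa)^{-k}$$
*for every run from $x_0$ that stays in $U$ and has $t_k\ge0$ and $\|t_kG(x_k)\|\le\varrho$.*

*Proof.* Rescale $f$ so that $\|A\|=1$. Use normal coordinates $x=(y,u)$ at $\bar x$ that diagonalize $A$, with $y$ belonging to the smallest eigenvalue. The excluded hypersurface is $\{y=0\}$. Norms and inner products below are Euclidean.

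Apply Theorem 3.6, with error level $\delta$ and the sequence (4.1), to $\frac12\langle x,Ax\rangle$. Call the resulting objects $G_0$, $\chi$ and $e$. For $x\in U$ with $\chi(x)<\infty$, define
$$G(x)=G_0(x)-\delta\|Ax\|\,e(x),$$
and set $G=\operatorname{grad}f$ elsewhere. At the former points, $\|G(x)-Ax\|\le\frac\nu2\|Ax\|$. As $x\to0$, we have $\operatorname{grad}f(x)=Ax+o(\|Ax\|)$, and the metric tends to the Euclidean one. So $G$ is a $\nu$-oracle for $f$ if $U$ is small enough.

Let $x\in U$, $\chi(x)<\infty$ and $v=-tG(x)$ with $t\ge0$. Since $e(x)\perp G_0(x)$ and $\|G(x)\|\le2\|Ax\|$, we get $\langle e(x),v\rangle\ge\frac\delta2\|v\|$. For small $\varrho$, every admissible step therefore satisfies
$$\langle e(x),\mathcal R_x(v)-x\rangle\ge\tfrac\delta2\|v\|-C\|v\|^2\ge0.$$
Theorem 3.6(iii) gives $\chi(x_k)\le k$, so (4.2) holds with $\rho_k=|y_0|(1+h/\kappa)^{-k}$. Finally, $\operatorname{dist}(x_k,\bar x)=\|x_k\|$ in normal coordinates. ∎

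Consider, for instance, the principal component problem of [21] on the Grassmann manifold of $p$-planes. If the data matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>\lambda_{p+1}\ge\dots\ge\lambda_n$, the Hessian at the solution has the eigenvalues $\lambda_i-\lambda_j$ with $i\le p<j$. When these differences satisfy the hypotheses of Theorem 4.2, the local iteration count remains proportional to $(\lambda_1-\lambda_n)/(\lambda_p-\lambda_{p+1})$ for every stepsize rule that the theorem covers.

## 5. Conclusion

For every fixed relative error, constant stepsizes give IRGDr the best possible order of convergence under strong convexity, under the KL property and for finding stationary points. They also give the best possible exponent on smooth convex problems, namely $\sqrt{1-\nu^2}$. Improving these worst-case orders requires changing the iteration itself, as in Remark 3.9.

Three questions are not settled here. First, Theorem 4.1 limits the gain from stepsizes to a factor $h=\exp(O(\nu^{-2}\log(2/\nu)))$, but we do not determine the best such factor. For small $\nu$, long steps may still help at all practical condition numbers. Second, the convex bounds agree in the exponent and leave a factor $k^{o(1)}$ undetermined. Third, our argument does not cover methods that store a bounded number of earlier directions, such as nonlinear conjugate gradients.
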